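\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximizing Symmetric Submodular Functions Subject to Exact Knapsack Constraints: The Optimal Factor in Pseudo-polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We consider submodular maximization when the chosen set must meet several linear constraints exactly. Equations, capacities, covering requirements and congruences may be mixed freely. For a fixed number of constraints with polynomially bounded integer coefficients, and every fixed $\epsilon>0$, we give a randomized polynomial-time $(1/2-\epsilon)$-approximation for non-negative symmetric submodular functions. No constraint is violated. The factor $1/2$ is optimal in the value oracle model, even without constraints. For arbitrary non-monotone functions, a single equation already rules out every constant factor.

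The same guarantee follows for monotone functions, where we do not claim that it is optimal. For a fixed number of ordinary knapsack constraints, the bound on the coefficients can be dropped. The algorithm combines the dynamic program for subset sum, run in random order, with the double greedy analysis and online gradient descent.

\section{Introduction}
Cut functions of graphs and hypergraphs, and the mutual information between a set of variables and its complement, are standard examples of non-monotone submodular functions. They are also symmetric. One often wants a large cut whose sides have prescribed totals in several resources.

\begin{definition}
A function $f\colon 2^X\to\mathbb{R}$ is submodular if the marginal value $f_S(i)=f(S\cup\{i\})-f(S)$ does not increase as $S\subseteq X\setminus\{i\}$ grows. It is symmetric if $f(S)=f(X\setminus S)$ for all $S$.
\end{definition}

\begin{definition}
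A system of exact knapsack constraints consists of vectors $w_i\in\mathbb{Z}^d$, $i\in X$, and a target set $\mathcal{C}\subseteq\mathbb{Z}^d$ with a polynomial-time membership test. A set $S$ is feasible if $w(S)=\sum_{i\in S}w_i$ lies in $\mathcal{C}$. We write $M$ for the number of distinct sums $w(S)$, $S\subseteq X$.
\end{definition}

Let $n=|X|$. If all entries have absolute value at most $W$, then $M\le(2nW+1)^d$. Feasibility can be decided in time polynomial in $n$, $d$ and $M$. For binary-encoded weights it is NP-hard, so pseudo-polynomial time is the natural goal. We assume that the instance is feasible and that $f$ is given by a value oracle. Throughout, $O$ is a fixed optimal set and $\OPT=f(O)$.

\paragraph{\bf Background}
Fadaei, Fazli and Safari~\cite{FFS11}, following Lee et al.~\cite{LMNS10}, treat an exact cardinality constraint and multiple knapsack constraints as two separate problems. They obtain the factors $0.25$ and $0.25-\epsilon$ for non-negative submodular functions. Our problem contains both kinds of constraint at once, and allows weights in the equations.

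Some restriction on $f$ is then necessary. Vondr\'ak~\cite[Section 2]{V13} shows that every constant factor requires exponentially many queries under the constraints $|S\cap X_1|=k_1$ and $|S\cap X_2|=k_2$, where $X_1,X_2$ partition $X$. These can be written as an exact cardinality constraint and two knapsacks, or as one equation with weights $1$ and $n+1$.

For symmetric functions without constraints, Feige, Mirrokni and Vondr\'ak~\cite{FMV11} prove that a random set achieves $1/2$, and that any larger constant requires exponentially many queries. Feldman~\cite{F17} obtains $0.432$ over solvable packing polytopes. Under an exact cardinality constraint he obtains a factor between $0.432$ and $1/2$, depending on the cardinality. Ageev and Sviridenko~\cite{AS04} obtain $1/2$ for graph cuts with given part sizes.

Weighted equations have been studied for monotone functions. Mizrachi et al.~\cite{MSSU19} achieve $1-1/e-\epsilon$ under a fixed number of packing and covering constraints, but meet the latter only up to a factor $1-\epsilon$. They also introduce a greedy dynamic program, whose pseudo-polynomial version violates the covering constraints by a factor of two.

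\subsection{Our Results}
Our main result, Theorem~\ref{thm:main}, is an algorithm for non-negative symmetric submodular functions subject to exact knapsack constraints. It always returns a feasible set, has expected value at least $(1/2-\epsilon)\OPT$, and runs in time $M^{O(\epsilon^{-12})}\operatorname{poly}(n,d,1/\epsilon)$. Thus a fixed number of constraints with small integer coefficients does not change the approximability of symmetric functions. We know of no earlier published constant-factor algorithm for this problem. Table~\ref{tab} also lists two consequences.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|c|l|}
\hline
\textbf{Constraint}&\textbf{Function}&\textbf{Earlier}&\textbf{Our Result}&\textbf{Claim}\\
\hline\hline
Exact knapsacks&Symmetric&--&$1/2-\epsilon$&Optimal\\
\hline
Exact knapsacks&Monotone&Bicriteria \cite{MSSU19}&$1/2-\epsilon$&No violation\\
\hline
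$k$ knapsacks&Symmetric&$\chi-\epsilon<0.471$ \cite{CGLSZ26}&$1/2-\epsilon$&Optimal\\
\hline
\end{tabular}
\caption{Polynomial-time guarantees for a fixed number of constraints. The first two rows assume polynomially bounded integer weights.}
\label{tab}
\end{table}

The dynamic program keeps one partial solution for each sum. We compare partial solutions by a score built from Shapley values and a fractional prediction $y$ of $O$. One pass achieves the factor $1/2$ up to an error that is linear in $\mathbf{1}_O-y$. The coefficients of this error can be sampled by guessing a constant number of partial sums of $O$, and we use them to correct $y$. Since each guess multiplies the running time by $M$, only a constant number of corrections is affordable. Most of the proof serves to make that number independent of $n$.

Keeping one greedy solution per sum is the idea of~\cite{MSSU19}. Switching $O$ to the output one item at a time is the double greedy analysis of Buchbinder et al.~\cite{BFNS15}. The use of a random order is related to their random greedy algorithms~\cite{BFNS14}.

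\subsection{Preliminaries}
For a vector $z$ we write $z(S)=\sum_{i\in S}z_i$.

\paragraph{Partial Solutions}
Let $\phi$ be submodular on a set $V$, and put $\psi(S)=\phi(V\setminus S)$, which is also submodular. A partial solution is a pair $(A,B)$ of disjoint sets of accepted and rejected items. The items of $U=V\setminus(A\cup B)$ are waiting. For $i\in U$ let
\[
a_i=\phi_A(i),\qquad b_i=\psi_B(i),\qquad c_i=a_i+b_i .
\]
These numbers do not increase as $A$ and $B$ grow. If $A\subseteq S\subseteq V\setminus B$ and $i\in U\setminus S$, submodularity gives
\begin{equation}\label{eq:switch}
-b_i\le\phi_S(i)\le a_i .
\end{equation}
Hence $c_i\ge0$. In a set consistent with $(A,B)$, removing $i$ loses at most $a_i$, and adding $i$ loses at most $b_i$.

\paragraph{Symmetric Functions}
A symmetric submodular function $f$ is minimized at $\emptyset$. An approximation guarantee for $f-f(\emptyset)$ implies the same guarantee for $f\ge 0$, so we assume $f(\emptyset)=0$. When $\phi=f$ we have $\psi=f$. Submodularity applied to $S$ and $X\setminus T$ gives the second inequality in
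\begin{equation}\label{eq:triangle}
f(S\sd T)\le f(S\setminus T)+f(T\setminus S)\le f(S)+f(T).
\end{equation}
For disjoint sets put $I(S,T)=f(S)+f(T)-f(S\cup T)$. This is non-decreasing in both arguments, and $I(S,X\setminus S)=2f(S)$.

\paragraph{Shapley Values}
The Shapley value of $i\in V$ is $\sigma_i=\E[\phi_Q(i)]$, where $Q$ is the set of predecessors of $i$ in a uniformly random order of $V$. Thus $\sigma(V)=\phi(V)-\phi(\emptyset)$. Reversing the order shows that $\E[\psi_Q(i)]=-\sigma_i$. We write
\[
\Lambda(S)=\phi(\emptyset)+\sigma(S).
\]
The multilinear extension $F(x)$ is the expected value of $\phi$ on a set containing each $i$ independently with probability $x_i$. Ordering the items by independent uniform times gives Owen's formula $\sigma_i=\int_0^1\partial_iF(\theta\mathbf{1})\,d\theta$~\cite{O72}.

\paragraph{Guessing}
To guess a value means to branch over all its possibilities. A partial sum of $O$ has at most $M$ possibilities, which can be listed by dynamic programming. Each branch continues with fresh random bits, and stops if a requested set does not exist. We return the best feasible set found in any branch, and analyze the branch in which all guesses are correct.

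\subsection{Recent Developments}
Aggarwal and Du~\cite{AD26} obtain $2\sqrt3-3-\epsilon\approx0.464$ for non-negative submodular functions under a matroid or a fixed number of knapsacks. Chen et al.~\cite{CGLSZ26} show that the optimal factor for these problems is a constant $\chi\in[0.4641,0.4705]$. Both works cancel a linear error term by gradient steps, as we do. Their algorithms use down-monotone constraints, so that items can be discarded from a solution. Monotone objectives over the paths of a general dynamic program are studied in~\cite{CP05,RZ26}, with non-constant factors. Our setting has the extra property that the items can be processed in any order.

\section{Exact Knapsack Constraints}
In this section $f$ is non-negative, symmetric and submodular. We describe the dynamic program, use it once to find a set close to $O$, and then use it repeatedly to solve the remaining instance.

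\subsection{The Dynamic Program in Random Order}
Let $n$ items arrive in uniformly random order. At time $t$, let $P_t$ be the set of the first $t$ items and $U_t$ the set of waiting items. The table at time $t$ stores, for each sum $s$, at most one partial solution $(A,P_t\setminus A)$ with $w(A)=s$. Initially it stores $(\emptyset,\emptyset)$. When an item arrives, we extend every entry both by accepting and by rejecting it. Each sum receives at most two candidates, and we keep one with the larger \emph{score}. Scores and tie-breaking never depend on the order of the waiting items.

The \emph{tracked entry} $(A_t,B_t)$ is the entry with sum $w(O\cap P_t)$. Treating the next item as $O$ does produces a candidate for the next tracked entry. So the tracked entry always exists, and
\begin{quote}
$(*)$ the score of the tracked entry increases in each step by at least the gain from treating the new item as $O$ does.
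\end{quote}

Suppose that a number $z_i(t)$ is determined at time $t$ for each $i\in U_t$, and set $z_i(t)=0$ for $i\notin U_t$. We write $z_i$ for its value just before $i$ arrives. Since the next item is uniform in $U_t$,
\begin{equation}\label{eq:avg}
\E[z_i]=\sum_{t=0}^{n-1}\frac{\E[z_i(t)]}{n-t}.
\end{equation}

\subsection{Finding a Reference Set}
We use Lemma 2.2 of~\cite{BFNS14}: if $g$ is non-negative and submodular, and a random set $Y$ contains each item with probability at most $p$, with arbitrary dependence, then $\E[g(Y)]\ge(1-p)g(\emptyset)$.

\begin{lemma}\label{lem:change}
If a random set $Y$ contains each item with probability at most $p$, then $\E[f(O\sd Y)]\ge(1-2p)f(O)$.
\end{lemma}
\begin{proof}
By submodularity, $f(O\sd Y)+f(O)\ge f(O\cup Y)+f(O\setminus Y)$. Apply the cited lemma to $S\mapsto f(O\cup S)$ and to $S\mapsto f(O\setminus S)$.
\end{proof}

The unconstrained maximum of $f$ may be much larger than $\OPT$. The next lemma lets us measure all errors against $\OPT$. Build a \emph{greedy cut} $G$ by scanning $X$ in a fixed order, ignoring the constraints, and accepting $i$ exactly when $a_i\ge b_i$.

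\begin{lemma}\label{lem:anchor}
Suppose that $w(L\cap G)=w(O\cap G)$ and $w(L\setminus G)=w(O\setminus G)$. Then $f(S)\le10\,\OPT$ for every $S\subseteq O\sd L$.
\end{lemma}
\begin{proof}
Let $Z=O\sd L$. The sets $L$, $O\sd(Z\cap G)$ and $O\sd(Z\setminus G)$ have sum $w(O)$, so they are feasible. By (\ref{eq:triangle}), each of $f(Z)$, $f(Z\cap G)$ and $f(Z\setminus G)$ is at most $2\OPT$.

Let $m_i=\max\{a_i,b_i\}\ge0$, evaluated when $i$ is scanned. This is the marginal value of $i$ with respect to the earlier items on its own side. Submodularity gives
\[
m(Z)\le f(Z\cap G)+f(Z\setminus G)\le4\OPT .
\]
Change $S'=S\cup(G\setminus Z)$ into $G$, one item at a time, in the scanning order. Only items of $Z$ change, and by (\ref{eq:switch}) item $i$ loses at most $m_i$. Therefore
\[
f(S')\le f(G)+m(Z)\le f(G\setminus Z)+6\OPT .
\]
Finally, $f(S)=I(S,G\setminus Z)+f(S')-f(G\setminus Z)\le 2f(Z)+6\OPT\le10\,\OPT$.
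\end{proof}

\begin{algorithm}[H]
\KwIn{The instance and a parameter $0<\rho<1/2$}
1. Compute $G$. Guess $w(O\cap G)$ and $w(O\setminus G)$, and find a set $L$ as in Lemma~\ref{lem:anchor}.

2. Choose $t$ uniformly from $\{0,\dots,\lceil\rho n\rceil-1\}$. Run the dynamic program for $t$ steps with score $I(A,B)$. Guess $w(O\cap P_t)$ and take the corresponding entry $(A,B)$.

3. For $i\in U_t$ let $e_i=f_{P_t}(i)$, $e_i^+=\max\{e_i,0\}$, and
\[
\mathrm{in}_i=a_i-e_i+2e_i^+\mathbf{1}[i\notin L],\qquad
\mathrm{out}_i=b_i-e_i+2e_i^+\mathbf{1}[i\in L].
\]
Set $R_0=\{i\in U_t:\mathrm{in}_i<\mathrm{out}_i\}$.

4. Guess the largest $c_i$ on $(O\cap U_t)\sd R_0$, taken as $0$ if this set is empty. Move each waiting item with a larger $c_i$ to $A$ if it lies in $R_0$, and to $B$ otherwise.

5. Return $A$, $B$, $V=X\setminus(A\cup B)$ and $R=R_0\cap V$.
\caption{Finding a reference set}\label{alg:ref}
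\end{algorithm}

\medskip
The \emph{residual function} is $\phi(S)=f(A\cup S)$ for $S\subseteq V$. Define
\begin{equation}\label{eq:uK}
u_i=\phi_\emptyset(i)-\phi_{V\setminus\{i\}}(i),\qquad
K=u\big((O\cap V)\sd R\big),
\end{equation}
and let $u_{\max}$ be the largest $u_i$, or $0$ if $V=\emptyset$. All marginal values of $i$ under $\phi$ lie in an interval of length $u_i$.

\begin{lemma}\label{lem:ref}
The output of Algorithm~\ref{alg:ref} satisfies $w(A)=w(O\setminus V)$, and
\begin{enumerate}
\item[(i)] $\E[\phi(O\cap V)]\ge(1-2\rho)\OPT$;
\item[(ii)] $\E[\max\{K,u_{\max}\}]\le44\,\OPT/\rho$;
\item[(iii)] $\Lambda(S)\ge0$ for all $S\subseteq V$, where $\Lambda$ is defined from $\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 2 takes the tracked entry, and Step 4 treats items as $O$ does. This gives the claim about $w(A)$. It also shows that $A\cup(O\cap V)$ differs from $O$ only on $P_t$. Each item lies in $P_t$ with probability at most $\rho$, so Lemma~\ref{lem:change} gives (i).

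For (ii), imagine running the dynamic program for $\ell=\lceil\rho n\rceil$ steps. For the tracked entry at time $t$, put
\[
D_t=\sum_{i\in U_t\cap O}(a_i-e_i)+\sum_{i\in U_t\setminus O}(b_i-e_i),\qquad
D'_t=\sum_{i\in U_t\cap(O\sd L)}e_i^+ .
\]
Every summand is non-negative. The summands of $D_t$ are the gains in $(*)$. Since $A_\ell\cup(O\cap U_\ell)$ is feasible and $I$ is non-decreasing,
\[
\sum_{t<\ell}\frac{\E[D_t]}{n-t}\le\E[I(A_\ell,B_\ell)]\le2\OPT .
\]
Let $S$ consist of the items of $P_\ell\cap(O\sd L)$ whose marginal value with respect to their predecessors is positive. These marginal values sum to at most $f(S)$. By (\ref{eq:avg}) and Lemma~\ref{lem:anchor}, $\sum_{t<\ell}\E[D'_t]/(n-t)\le10\,\OPT$. For the random $t$ of Step 2 we obtain
\[
\E[D_t+2D'_t]\le\frac n\ell\cdot22\,\OPT\le22\,\OPT/\rho .
\]

Charge $\mathrm{in}_i$ to each waiting item in $O$, and $\mathrm{out}_i$ to each other waiting item. The total charge is $D_t+2D'_t$. The two possible charges of $i$ are non-negative and sum to at least $c_i$. An item on which $O$ and $R_0$ disagree pays the larger one. Hence $c((O\cap U_t)\sd R_0)\le2(D_t+2D'_t)$. After Step 4 we have $u_i\le c_i$ on $V$, and both $K$ and $u_{\max}$ are at most $c((O\cap U_t)\sd R_0)$. This proves (ii).

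For (iii), let $Q$ and $Q'$ be the predecessors and successors of $i$ in a random order of $V$. They have the same distribution. By symmetry, $f_{A\cup Q}(i)=-f_{B\cup Q'}(i)\ge-f_{Q'}(i)$. Thus
\[
2\sigma_i\ge-z_i,\qquad\text{where } z_i=\E[f_Q(i)-f_{A\cup Q}(i)]\ge0 .
\]
Telescoping and symmetry give
\[
z(V)=f(V)-f(A\cup V)+f(A)=f(A\cup B)-f(B)+f(A)\le2f(A).
\]
So $\Lambda(S)\ge f(A)-z(V)/2\ge0$.
\end{proof}

\subsection{A Guided Pass}\label{sec:pass}
Sections~\ref{sec:pass}--\ref{sec:sample} concern only the residual instance, and use no property of $\phi$ other than submodularity. In them we write $O$ for $O\cap V$ and $n$ for $|V|$, and put $o=\mathbf{1}_O$ and $r=\mathbf{1}_R$. The sum $w(O)$ is known from the earlier guesses. Fix $\delta\le1/2$ with $1/\delta$ an integer. By adding items of zero weight that do not affect $\phi$, we assume $n\ge\delta^{-2}$. Define
\[
\|z\|^2=\sum_iu_iz_i^2,\qquad \|z\|_*^2=\sum_i z_i^2/u_i,\qquad D(y)=\sum_iu_i|y_i-r_i| .
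\]
We apply $\|\cdot\|_*$ only to vectors that vanish where $u_i=0$, and read $0/0$ as $0$.

Fix a \emph{guide} $y\in[0,1]^V$. For a partial solution $(A,B)$ and waiting items $i,j$, let $x^\theta=\mathbf{1}_A+\theta\mathbf{1}_U$ and
\[
s_i=\int_0^1\partial_iF(x^\theta)\,d\theta,\qquad
h_{ij}=-\int_0^1\partial_i\partial_jF(x^\theta)\,d\theta,\qquad
q_i=\sum_{j\in U}h_{ij}(y_i-y_j).
\]
The $s_i$ are the Shapley values of the undecided part of the instance. The main term of our score is
\[
\lambda(A,B)=\phi(A)+\sum_{i\in U}y_is_i .
\]

\begin{lemma}\label{lem:drift}
For every partial solution:
\begin{enumerate}
\item[(i)] $|q_i|\le u_i$ and $\|q\|_*^2\le2\ip{y}{q}$.
\item[(ii)] If $\Delta_i$ is the change in $\lambda$ when the single item $i$ is treated as $O$ does, then
\[
\sum_{i\in U}\Delta_i=\sum_{i\in U}\big(o_ia_i+y_ib_i+o_iq_i-o_iy_ic_i\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
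We have $h_{ij}=h_{ji}\ge0$ and $h_{ii}=0$. As $\theta$ goes from $0$ to $1$, $\partial_iF(x^\theta)$ goes from $a_i$ to $-b_i$. Hence $\sum_jh_{ij}=c_i\le u_i$, which bounds $|q_i|$. By Cauchy--Schwarz, $q_i^2\le u_i\sum_jh_{ij}(y_i-y_j)^2$. Since $\sum_{i,j}h_{ij}(y_i-y_j)^2=2\ip{y}{q}$, (i) follows.

Deciding $i$ increases $\phi(A)$ by $o_ia_i$ and removes the term $y_is_i$. By multilinearity, it changes each other $s_j$ by $\int_0^1(o_i-\theta)\partial_i\partial_jF(x^\theta)\,d\theta$. The sum of these changes over $i$ is
\[
-\sum_io_ih_{ij}-\int_0^1\theta\,\frac{d}{d\theta}\partial_jF(x^\theta)\,d\theta
=-\sum_io_ih_{ij}+b_j+s_j .
\]
Multiplying by $y_j$ and summing cancels the terms $y_js_j$. This leaves
\[
\sum_i\Delta_i=\sum_i(o_ia_i+y_ib_i)-\sum_{i,j}o_ih_{ij}y_j .
\]
Substituting $\sum_jh_{ij}y_j=y_ic_i-q_i$ proves (ii).
\end{proof}

During a pass we sometimes \emph{commit}: we guess $w(O\cap P_t)$ and delete all other entries of the current table. Every later entry then extends the committed one. Let $\bar a_i(t),\bar b_i(t),\bar c_i(t)$ be the values of $a_i,b_i,c_i$ at the last commit strictly before time $t$, or at $(\emptyset,\emptyset)$ if there was none. Let $a_i(t),b_i(t),c_i(t),q_i(t)$ refer to the tracked entry. For $i\in U_t$ also define
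\begin{gather*}
\alpha_i(t)=a_i(t)-\phi_{P_t}(i),\qquad \beta_i(t)=b_i(t)-\psi_{P_t}(i),\\
v_i(t)=r_i\alpha_i(t)-(1-r_i)\beta_i(t).
\end{gather*}
Submodularity gives $\alpha_i(t),\beta_i(t)\in[0,u_i]$ and $0\le c_i(t)\le\bar c_i(t)\le u_i$. From now on, as in (\ref{eq:avg}), an omitted time means the time just before $i$ arrives.

\medskip
\begin{algorithm}[H]
\KwIn{A guide $y\in[0,1]^V$}
1. Run the dynamic program on $V$ in a fresh random order. The score at time $t$ is
\[
\lambda(A,B)+\sum_{i\in A}(y_i\bar c_i-\bar b_i)+\delta\big(\phi(A)+\psi(B)\big)-\delta\,u\big((A\sd R)\cap P_t\big).
\]
At each time $t<n$, commit with probability $p=1/(\delta^2n)$, using an independent coin, unless $\delta^{-3}$ commits have already been made.

2. Let $T$ be the accepted set of the final entry with sum $w(O)$. Put $x=\mathbf{1}_T$ and $g_i=(x_i-r_i)\bar c_i$.

3. Choose $\tau$ uniformly from $\{0,\dots,n-1\}$. Guess $w(O\cap P_\tau)$ to identify the tracked entry at time $\tau$. Set
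\[
\gamma=g+\mathbf{1}[n-\tau>\delta n]\,\frac{n}{n-\tau}\big(v(\tau)+q(\tau)\big).
\]

4. Return $T$ and $\gamma$.
\caption{A guided pass}\label{alg:pass}
\end{algorithm}

\medskip
Until Section~\ref{sec:sample} we assume that $s_i$ and $h_{ij}$ are computed exactly. We first show that these few commits keep the barred values accurate.

\begin{lemma}\label{lem:stale}
For every item $i$, $\E[\bar c_i-c_i]\le3\delta u_i$.
\end{lemma}
\begin{proof}
Apply (\ref{eq:avg}) to $z_i(t)=\bar c_i(t)-c_i(t)$. Note that $\Pr[i\in U_t]/(n-t)=1/n$. The times with $n-t\le\delta n$ therefore contribute at most $\delta u_i$.

The expected number of successful coins is $\delta^{-2}$. By Markov's inequality, the limit on commits is reached with probability at most $\delta$. The coins are independent of the order, so the times after the limit is reached contribute at most $\delta u_i$.

At every other time, $z_i(t)$ is determined before the coin is tossed, and a commit follows with probability $p$. These times contribute at most
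\[
\frac{1}{p\,\delta n}\,\E\Big[\sum_{t\text{ a commit time}}z_i(t)\Big].
\]
The sum telescopes and is at most $u_i$. Since $1/(p\delta n)=\delta$, the lemma follows.
\end{proof}

The next lemma is the main estimate. Its positive term in $\|\gamma\|_*^2$ will pay for the second-order error of gradient descent.

\begin{lemma}\label{lem:pass}
For every guide $y$, Algorithm~\ref{alg:pass} satisfies
\begin{align*}
(2+2\delta)\E[\phi(T)]\ \ge\ &\phi(O)+(1+2\delta)\Lambda(O)\\
&+\E\Big[\ip{o-y}{\gamma}+\frac{\delta^2}{3}\|\gamma\|_*^2\Big]-7\delta K-5\delta D(y).
\end{align*}
\end{lemma}
\begin{proof}
The initial score is $\Phi_0=\phi(\emptyset)+\ip{y}{\sigma}+\delta(\phi(\emptyset)+\phi(V))$. The final tracked score is
\[
\Phi_n=(1+2\delta)\phi(T)+\sum_ix_i(y_i\bar c_i-\bar b_i)-\delta\,u(T\sd R).
\]
By $(*)$, Lemma~\ref{lem:drift}(ii) and (\ref{eq:avg}),
\begin{align}
\E[\Phi_n]\ge\Phi_0-\delta K+\E\sum_i\Big[&o_ia_i+y_ib_i+o_iq_i-o_iy_ic_i\notag\\
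&+o_i(y_i\bar c_i-\bar b_i)+\delta\big(o_ia_i+(1-o_i)b_i\big)\Big].\label{eq:score}
\end{align}

Next, change $O$ into $T$ in arrival order. When $i$ is reached, the current set agrees with $T$ on all earlier items. It is therefore consistent with the commit that defines $\bar a_i$ and $\bar b_i$. By (\ref{eq:switch}),
\begin{align}
\phi(T)&\ge\phi(O)-\bar a(O\setminus T)-\bar b(T\setminus O)\notag\\
&=\phi(O)+\sum_i\big(o_ix_i\bar c_i-o_i\bar a_i-x_i\bar b_i\big).\label{eq:hybrid}
\end{align}
Add the expectation of (\ref{eq:hybrid}) to (\ref{eq:score}), substitute $\Phi_n$, and use $u(T\sd R)\ge\|g\|_1$. Collecting terms gives
\begin{align}
(2+2\delta)\E[\phi(T)]\ge{}&\phi(O)+\Phi_0-\delta K+\delta\E\|g\|_1
+\delta\,\E\sum_i\big(o_ia_i+(1-o_i)b_i\big)\notag\\
&+\E\sum_i\Big[(o_i-y_i)(x_i\bar c_i-b_i+q_i)+y_iq_i-o_i(1-y_i)(\bar c_i-c_i)\Big].\label{eq:sum}
\end{align}

We simplify the two sums. Recall that the marginal values of $i$ with respect to its predecessors have mean $\sigma_i$ under $\phi$ and $-\sigma_i$ under $\psi$. Also, $o_i\alpha_i+(1-o_i)\beta_i$ equals $|v_i|$ if $o_i=r_i$, and is at least $|v_i|-u_i$ otherwise. Thus
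\begin{equation}\label{eq:first}
\E\sum_i\big(o_ia_i+(1-o_i)b_i\big)\ge\sigma(O)-\sigma(V\setminus O)+\E\|v\|_1-K .
\end{equation}
For the second sum, write
\[
x_i\bar c_i-b_i=g_i+\big(r_ia_i-(1-r_i)b_i\big)+r_i(\bar c_i-c_i).
\]
The middle term has expectation $\sigma_i+\E[v_i]$. The total coefficient of $\bar c_i-c_i$ in (\ref{eq:sum}) becomes $(o_i-y_i)r_i-o_i(1-y_i)$, which is at least $-|o_i-y_i|$. Put
\[
J=\sum_iu_i|o_i-y_i|\le K+D(y).
\]
By Lemma~\ref{lem:stale}, the terms in $\bar c_i-c_i$ contribute at least $-3\delta J$. The terms in $\sigma$ combine with $\Phi_0$ as
\[
\Phi_0+\ip{o-y}{\sigma}+\delta\big(\sigma(O)-\sigma(V\setminus O)\big)=(1+2\delta)\Lambda(O).
\]
Hence (\ref{eq:sum}) and (\ref{eq:first}) imply
\begin{align}
(2+2\delta)\E[\phi(T)]\ge{}&\phi(O)+(1+2\delta)\Lambda(O)-2\delta K-3\delta J\notag\\
&+\E\ip{o-y}{g+v+q}+\E\big[\delta\|g\|_1+\delta\|v\|_1+\ip{y}{q}\big].\label{eq:almost}
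\end{align}

It remains to pass to $\gamma$. By (\ref{eq:avg}), $\gamma$ would have expectation $\E[g+v+q]$ if its indicator were omitted. The excluded times contribute at most $2\delta u_i$ in absolute value to coordinate $i$. Therefore
\[
\E\ip{o-y}{g+v+q}\ge\E\ip{o-y}{\gamma}-2\delta J .
\]
Since $|g_i|\le u_i$ and $|v_i(t)|\le u_i$, we have $\|g\|_*^2\le\|g\|_1$ and $\|v(t)\|_*^2\le\|v(t)\|_1$. When the indicator is one, $n/(n-\tau)\le1/\delta$. Lemma~\ref{lem:drift}(i) and (\ref{eq:avg}) now give $\E\ip{y}{q}\ge0$ and
\[
\E\|\gamma\|_*^2\le3\,\E\|g\|_1+\frac3\delta\,\E\big[\|v\|_1+2\ip{y}{q}\big].
\]
As $\delta\le1/2$, the last expectation in (\ref{eq:almost}) is at least $(\delta^2/3)\E\|\gamma\|_*^2$. The remaining error is $2\delta K+5\delta J\le7\delta K+5\delta D(y)$.
\end{proof}

\subsection{Correcting the Guide}
We make $N=\delta^{-3}$ passes, starting from $y^1=r$. Let $T^k$ and $\gamma^k$ be the output of the pass with guide $y^k$. With $\eta=\delta^2/2$, set
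\begin{equation}\label{eq:update}
y_i^{k+1}=\text{the point of $[0,1]$ nearest to }\ y_i^k-\eta\big(\gamma_i^k/u_i+5\delta(1-2r_i)\big).
\end{equation}
This is online gradient descent~\cite{Z03} with a fixed regularizer~\cite{DSST10}. We include its short analysis.

\begin{lemma}\label{lem:learn}
$\displaystyle(2+2\delta)\,\E\big[\max_k\phi(T^k)\big]\ge\phi(O)+(1+2\delta)\Lambda(O)-13\delta K$.
\end{lemma}
\begin{proof}
The function $D$ is affine on the cube, and $D(o)=K$. The point $y^{k+1}$ minimizes $\ip{\gamma^k}{y}+5\delta D(y)+\|y-y^k\|^2/(2\eta)$ there. Its first-order optimality condition, in the direction of $o$, reads
\[
\ip{\gamma^k}{y^{k+1}-o}+5\delta\big(D(y^{k+1})-K\big)\le
\frac{\|o-y^k\|^2-\|o-y^{k+1}\|^2-\|y^{k+1}-y^k\|^2}{2\eta}.
\]
Add $\ip{\gamma^k}{y^k-y^{k+1}}\le\frac\eta2\|\gamma^k\|_*^2+\frac1{2\eta}\|y^{k+1}-y^k\|^2$ and sum over $k$. We have $\|o-y^1\|^2=K$ and $D(y^1)=0\le D(y^{N+1})$. Hence
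\[
\frac1N\sum_{k=1}^N\Big[\ip{\gamma^k}{y^k-o}+5\delta D(y^k)-\frac\eta2\|\gamma^k\|_*^2\Big]
\le5\delta K+\frac{K}{2\eta N}=6\delta K .
\]
Apply Lemma~\ref{lem:pass} to each pass, conditioned on the earlier ones, and average. Since $\eta/2\le\delta^2/3$, the total error is at most $7\delta K+6\delta K$.
\end{proof}

\subsection{Estimating the Integrals}\label{sec:sample}
\begin{lemma}\label{lem:sample}
Suppose that each $s_i$ and $h_{ij}$ is estimated from $16n^4/\delta^4$ fresh samples, and each resulting $q_i$ is clipped to $[-u_i,u_i]$. Then Lemma~\ref{lem:learn} holds with an additional loss of at most $\delta u_{\max}$.
\end{lemma}
\begin{proof}
A sample chooses $\theta$ uniformly, draws a set from $x^\theta$, and evaluates a first or second difference of $\phi$. It is unbiased and lies in an interval of length at most $u_{\max}$. So each estimate has expected absolute error at most $\xi=\delta^2u_{\max}/(4n^2)$.

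Each step compares at most two candidates for the tracked entry. Thus $(*)$ loses at most $2n\xi$ per step in expectation, and (\ref{eq:score}) loses at most $2n^2\xi$. The samples reveal nothing about the future order, so the rest of the proof of Lemma~\ref{lem:pass} is unaffected.

Let $\tilde\gamma$ be the computed version of $\gamma$. Then $\E\|\tilde\gamma-\gamma\|_1\le n^2\xi/\delta$, and $|\gamma_i|,|\tilde\gamma_i|\le3u_i/\delta$. Replacing $\gamma$ by $\tilde\gamma$ changes the expectation on the right of Lemma~\ref{lem:pass} by at most $(1+2\delta)n^2\xi/\delta$. The two losses total at most $4n^2\xi/\delta=\delta u_{\max}$. The gradient calculation in Lemma~\ref{lem:learn} applies unchanged to the vectors $\tilde\gamma^k$.
\end{proof}

\subsection{The Algorithm}
We return to the original meaning of $O$ and $n$.

\medskip
\begin{algorithm}[H]
\KwIn{A symmetric submodular function $f\ge0$, exact knapsack constraints, and $0<\epsilon<1/2$}
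1. Set $\rho=\epsilon/2$ and $\delta=1/\lceil2500/\epsilon^2\rceil$.

2. Run Algorithm~\ref{alg:ref} to obtain $A$, $V$ and $R$.

3. Starting from $y^1=\mathbf{1}_R$, run Algorithm~\ref{alg:pass} $\delta^{-3}$ times. Use the estimates of Lemma~\ref{lem:sample} and the update (\ref{eq:update}).

4. Return the best feasible set $A\cup T^k$ over all passes and guesses, with dummy items removed.
\caption{Symmetric maximization subject to exact knapsacks}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every non-negative symmetric submodular function and every feasible system of exact knapsack constraints, Algorithm~\ref{alg:main} returns a feasible set of expected value at least $(1/2-\epsilon)\OPT$. It uses $M^{O(\epsilon^{-12})}\operatorname{poly}(n,d,1/\epsilon)$ arithmetic operations, value queries and membership tests.
\end{theorem}
\begin{proof}
In the correct branch, $w(A\cup T^k)=w(O\setminus V)+w(O\cap V)=w(O)$. So a feasible set is always found. Condition on the output of Algorithm~\ref{alg:ref} and apply Lemmas~\ref{lem:learn} and~\ref{lem:sample}. By Lemma~\ref{lem:ref}(iii), the term in $\Lambda$ may be dropped. Parts (i) and (ii) then give
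\[
(2+2\delta)\,\E\big[\max_kf(A\cup T^k)\big]
\ge\Big(1-2\rho-14\delta\cdot\frac{44}{\rho}\Big)\OPT
\ge\Big(1-\frac{3\epsilon}2\Big)\OPT .
\]
The expected value is therefore at least $(1/2-3\epsilon/4-\delta/2)\OPT\ge(1/2-\epsilon)\OPT$.

Algorithm~\ref{alg:ref} guesses three sums and one of at most $n+1$ thresholds. Each pass guesses at most $\delta^{-3}+1$ sums. There are thus $(n+1)M^{O(\delta^{-6})}$ branches, each taking $\operatorname{poly}(n,d,M,1/\epsilon)$ operations.
\end{proof}

The unconstrained problem is the case in which all weights are zero. By the lower bound of~\cite{FMV11}, the constant $1/2$ cannot be improved with polynomially many queries.

\paragraph{Monotone functions}
A function is \emph{posimodular} if $f(S\setminus T)+f(T\setminus S)\le f(S)+f(T)$ for all $S,T$. Monotone functions, symmetric submodular functions, and their sums have this property.

\begin{theorem}
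The guarantee and running time of Theorem~\ref{thm:main} can be achieved for every non-negative function that is both submodular and posimodular.
\end{theorem}
\begin{proof}
We use the standard symmetrization. Add an item $z$, and define $f'(S)=f(S)$ if $z\notin S$, and $f'(S)=f(X\setminus S)$ otherwise. Then $f'$ is symmetric and non-negative. The submodular inequality for two sets that agree on $z$ follows from that of $f$. If $z\notin S$ and $z\in T$, put $T'=X\setminus T$. Then
\[
f'(S\cap T)+f'(S\cup T)=f(S\setminus T')+f(T'\setminus S)\le f(S)+f(T')=f'(S)+f'(T).
\]
Forbid $z$ by one additional equation, which doubles $M$, and apply Theorem~\ref{thm:main}.
\end{proof}

For monotone functions we do not know whether pseudo-polynomial time suffices for the factor $1-1/e-\epsilon$ without violation.

\section{Multiple Knapsack Constraints}
When all constraints are capacities, the weights need not be small.

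\begin{theorem}
For fixed $k$ and $\epsilon>0$, there is a randomized polynomial-time $(1/2-\epsilon)$-approximation for maximizing a non-negative symmetric submodular function subject to $k$ knapsack constraints with arbitrary non-negative rational weights.
\end{theorem}
\begin{proof}
Let $\ell=\lceil k/\epsilon\rceil$. We try all sets with fewer than $\ell$ items, so assume $|O|\ge\ell$. Let $H_j$ consist of the $\ell$ heaviest items of $O$ in knapsack $j$, and let $\theta_j$ be the smallest $j$-th weight among them. Put $H=\bigcup_jH_j$.

Delete from $O$ one uniformly random item of each $H_j$. Each item is deleted with probability at most $k/\ell\le\epsilon$. By Lemma~\ref{lem:change}, some outcome $O'$ has $f(O')\ge(1-2\epsilon)\OPT$. It leaves at least $\theta_j$ unused capacity in knapsack $j$.

Guess the sets $H_j$ and the deleted items. Force $O'\cap H$ into the solution and subtract its weights from the capacities. Forbid $H\setminus O'$, and also every item outside $H$ whose $j$-th weight exceeds $\theta_j$ for some $j$. These requirements are two equations with $0/1$ coefficients, and $O'$ satisfies them.

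Round the $j$-th weight of each remaining item up to a multiple of $\theta_j/n$. If $\theta_j=0$, these weights are already zero. The rounding adds at most $\theta_j$ to any total, so $O'$ stays feasible. Every set feasible after rounding is feasible for the original weights. In units of $\theta_j/n$, the rounded weights are integers at most $n$. Theorem~\ref{thm:main}, with $d=k+2$, gives expected value at least $(1/2-\epsilon)(1-2\epsilon)\OPT$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\end{document}
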